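# To Supervise: Unsupervised Sum-Rate Training Collapses under Strong Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power control network can be trained by fitting labels (supervised learning, SL) or by maximizing the sum rate (unsupervised learning, UL). Song, Sun, Pu, Liu and Hong proved that gradient descent drives the SL loss to zero. For UL they proved that the gradient vanishes, assuming that the weights stay bounded. This leaves open what UL finds, and whether it is worse.

We remove the boundedness assumption and identify the limit. Under strong interference, from almost every start of sufficiently low power, a network with sigmoid outputs converges to a policy that serves the same user on every training sample. For two users, the small random initialization of Song et al. has the same effect. SL, started from the same weights, converges geometrically to its labels. Under Rayleigh fading we compute the resulting ratio of sum rates, which tends to zero as the number of users grows. Finally, for almost every training set at any interference level, a periodic output layer makes UL converge geometrically to a strict local optimum on every sample.

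## I. Introduction

**Motivation.** Deep neural networks (DNNs) for interference management are trained either on the output of a solver [2] or directly on the sum rate [3]. Song et al. [1] compared the two approaches for a pyramidal network trained by gradient descent (GD). Their main theorem [1, Claim 3] has two parts.

1. The SL loss decays geometrically, provided that the output activation may violate the power constraint by a large amount $\alpha$.
2. The UL gradient tends to zero, provided that the iterates are bounded.

They also construct a bad local minimum of the UL loss for a linear model with two users and two samples [1, Claim 1]. None of this shows that GD reaches a bad solution. Later general results, discussed in Section IV-E, do not settle the question either.

**Problem Statement and Contributions.** We keep the architecture and the constant-step GD of [1], and ask where training ends.

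❶ We prove that under strong interference UL collapses to a constant policy on the training set, although the network can fit any labels (Claim 3). The gradient vanishes, the loss gap decays as $m^{-1+o(1)}$, and the weights diverge. The boundedness hypothesis is therefore false in this regime.

❷ We prove geometric convergence of SL for every $\alpha>0$, and also for sigmoid outputs (Claim 2). Together with ❶, this gives the exact asymptotic gap between SL and UL under Rayleigh fading (Claim 4).

❸ For almost all channels and a periodic output layer, we prove that the UL iterates converge. The loss converges geometrically, and the limit is strictly locally optimal on each sample (Claim 5).

**Notations.** Norms are Euclidean for vectors, weights and logits, and operator norms for derivatives. We write $\mathbf e_k$ for a coordinate vector, $\mathbf 1$ for an all-ones vector, and $\mathrm{sig}(x)=1/(1+e^{-x})$. A null set has Lebesgue measure zero. The constant $C$ may change between occurrences, and $x\asymp y$ means $y/C\le x\le Cy$.

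## II. Preliminaries

There are $K\ge2$ links with gains $G_{kj}=|h_{kj}|^2>0$, weights $w_k>0$, noise powers $\sigma_k^2>0$ and power budget $P$. The weighted sum rate of $\mathbf p\in[0,P]^K$ is

$$R(\mathbf p)=\sum_{k=1}^K w_k\log\Big(1+\frac{G_{kk}p_k}{I_k}\Big),\qquad I_k=\sigma_k^2+\sum_{j\ne k}G_{kj}p_j. \tag{1}$$

- **Training Samples:** The rows of $\mathbf H\in\mathbb R^{N\times K^2}$ are the channel magnitudes of $N$ snapshots. The rate function of snapshot $n$ is $R_n$.

- **DNN Structure:** For $\Theta=(\mathbf W_1,\dots,\mathbf W_L)$, let $\mathbf F_0=\mathbf H$ and $\mathbf F_l=a(\mathbf F_{l-1}\mathbf W_l)\in\mathbb R^{N\times n_l}$ for $1\le l<L$. The *logits* are $\mathbf Z(\Theta)=\mathbf F_{L-1}\mathbf W_L\in\mathbb R^{N\times K}$, and the powers are $b(\mathbf Z)$. Both activations act entrywise.

- **Training Problems:** With labels $\bar{\mathbf P}$, and with $\mathbf Z_n$ the $n$th row of $\mathbf Z$, the losses are

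$$f_{\rm SL}=\tfrac12\|b(\mathbf Z)-\bar{\mathbf P}\|^2,\qquad f_{\rm UL}=-\sum_{n=1}^N R_n(b(\mathbf Z_n)). \tag{2}$$

We write $\Psi(\mathbf Z)$ for the loss under discussion as a function of the logits.

## III. The Solution Qualities under Strong Interference

We first describe the solutions between which training has to choose.

**Setting 1 (Strong Interference).** On snapshot $n$, $G_{kk}=d_{nk}$ and $G_{kj}=\rho\,g_{nkj}$ for $j\ne k$. The positive numbers $d_{nk},g_{nkj}$ are arbitrary and fixed, and $\rho$ is large.

Rayleigh fading corresponds to independent unit-mean exponential $d_{nk}$ and $g_{nkj}$. The strong interference experiments of [1] use this model with $\rho=100$.

**Claim 1.** *In Setting 1 there is $\theta\in(0,1)$ with the following property. For each $p_0\in(0,P]$, all large $\rho$, and all $n,k$,*

$$\frac{\partial R_n}{\partial p_k}>0>\frac{\partial R_n}{\partial p_j}\qquad(j\ne k)$$

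*on the set $\mathcal C_k=\{\mathbf p\in[0,P]^K: p_k\ge p_0,\ p_j\le\theta p_k\text{ for all }j\ne k\}$.*

The proof is in Appendix A. Each $P\mathbf e_k$ is thus a strict local maximizer of each $R_n$. With equal weights and noise powers, the best of these schedules serves $\arg\max_k d_{nk}$. We call it the *strongest-user label*. A *constant policy* uses one $k$ for all $n$.

**Remark 1.** For positive powers,

$$\langle\mathbf p,\nabla R(\mathbf p)\rangle=\sum_k\frac{w_k\sigma_k^2G_{kk}p_k}{I_k(I_k+G_{kk}p_k)}>0.$$

So with sigmoid outputs, $f_{\rm UL}$ has no stationary point at which $D\mathbf Z$ is surjective. An analysis of nondegenerate networks must either allow unbounded weights or change the output layer. We do each in turn.

## IV. The Optimization Performance of SL and UL

### A. Output Layers

- **(Sigmoid)** $b=P\,\mathrm{sig}$, as in the experiments of [1].
- **(SCReLU [1])** Here $b(x)$ equals $\alpha(e^{x/\alpha}-1)$ for $x<0$, equals $x$ on $[0,P]$, and equals $P+\alpha(1-e^{(P-x)/\alpha})$ for $x>P$.
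- **(Folded)** Here $b$ is $C^2$ and periodic with range $[0,P]$. Wherever $b'=0$, we require $b\in\{0,P\}$ and $b''\ne0$. One example is $P\sin^2x$. A folded activation can also agree with the sigmoid on any prescribed bounded interval.

SCReLU produces negative powers, and $f_{\rm UL}$ is not defined everywhere once $\alpha\sum_{j\ne k}G_{kj}>\sigma_k^2$. We therefore use it only for SL.

### B. The Training Algorithms

We run $\Theta^{m+1}=\Theta^m-\eta\nabla f(\Theta^m)$ on all layers. The initialization is the one that [1, Appendix C] takes from [4]: a small second layer followed by large multiples of the identity.

Fix $\bar{\mathbf W}_1$. Let $\mathbf E_l=[\mathbf I;\mathbf 0]\in\mathbb R^{n_{l-1}\times n_l}$ and $\mathbf E=\mathbf E_3\cdots\mathbf E_L$. For $c>0$, put $\kappa=(c\,a'(0))^{L-2}$ and write

$$\Theta=(\bar{\mathbf W}_1,\mathbf 0,c\mathbf E_3,\dots,c\mathbf E_L)+\mathbf U/\kappa,\qquad \eta=\tau/\kappa^2, \tag{3}$$

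where $\mathbf U=(\mathbf U_1,\dots,\mathbf U_L)$. The starting value $\mathbf U^0$ does not depend on $c$. Define

$$\mathbf F=a(\mathbf H\bar{\mathbf W}_1),\qquad \Gamma=\mathbf F\mathbf F^T.$$

As $c\to\infty$, the initial logits tend to $\mathbf F\mathbf U_2^0\mathbf E$ (Lemma 1). In Setting 1, $\mathbf U^0$ may depend on $\rho$. We say that training *starts at* $\mathbf Z^0$ if $\mathbf F\mathbf U_2^0\mathbf E\to\mathbf Z^0$ as $\rho\to\infty$.

### C. Assumptions

**Assumption 1.** $L\ge3$, $n_1\ge n_2\ge\dots\ge n_L=K$, and $\mathbf F$ has rank $N$.

**Assumption 2.** $a\in C^2$, $a(0)=0$, $0<\gamma\le a'\le1$, and $a''$ is bounded.

These are the structural assumptions of [1], with continuity of $a''$ added. The collapse result needs one more.

**Assumption 3.** In Setting 1, $\Gamma/\rho$ converges to a positive definite matrix $\Gamma_\infty$ with positive entries.

Appendix D verifies Assumption 3, with high probability, for a wide Gaussian first layer.

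### D. Main Results

We begin with SL.

**Claim 2.** *Suppose Assumptions 1 and 2 hold. Let $b'$ be positive and locally Lipschitz, and let all labels lie in $b(\mathbb R)$. For every $r>0$ there are $c_0,\tau_0,\mu>0$ such that the following holds whenever $c\ge c_0$, $0<\tau\le\tau_0$ and $\|\mathbf U^0\|\le r$. The iterates converge, and*

$$f_{\rm SL}(\Theta^m)\le(1-\mu\tau)^m f_{\rm SL}(\Theta^0).$$

The proof is in Appendix B. It covers SCReLU with any $\alpha>0$, whereas [1] needs $\alpha$ at least of order $c^{L-2}\|\mathbf H\|$. It also covers the sigmoid with labels in $(0,P)$.

For UL, say that a statement holds *eventually* if

$$\exists\rho_0\ \forall\rho\ge\rho_0\ \ \exists c_0\ \forall c\ge c_0\ \ \exists\eta_0>0\ \forall\eta\in(0,\eta_0]$$

it is true. UL **collapses** if there is a user $k$ such that, eventually, the following hold as $m\to\infty$:

$$\begin{gathered}
b(\mathbf Z_n(\Theta^m))\to P\mathbf e_k\quad\text{for every }n,\\
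f_{\rm UL}(\Theta^m)+\sum_nR_n(P\mathbf e_k)=m^{-1+o(1)},\qquad
\nabla f_{\rm UL}(\Theta^m)\to0,\qquad \|\Theta^m\|\to\infty.
\end{gathered} \tag{4}$$

Note that $\rho$, $c$ and $\eta$ are fixed in (4). UL **stalls** if there is $C$ such that, for each $T$, eventually the total rate is at most $C/\rho$ for all $m\le T/\tau$.

**Claim 3.** *Consider Setting 1 with sigmoid outputs, under Assumptions 1–3. For all $\mathbf Z^0\in\mathbb R^{N\times K}$ outside a null set:*

*(a) UL started at $\mathbf Z^0$ collapses or stalls.*

*(b) UL started at $\mathbf Z^0-\beta\mathbf 1\mathbf 1^T$ collapses for all sufficiently large $\beta$.*

*(c) Let $K=2$, and let $w_1d_{n1}g_{n21}\ne w_2d_{n2}g_{n12}$ for some $n$. Then UL started at $\mathbf Z^0$ collapses whenever $\mathbf Z^0$ lies in a certain neighborhood of $\mathbf 0$.*

*Proof Outline.* The full proof is in Appendix C. As $\rho\to\infty$, the rescaled total rate becomes a sum of signal-to-interference ratios. We show that the gradient flow of its logarithm has a limiting velocity. A nonzero velocity driven by two or more snapshots is unstable, so almost surely one snapshot drives it. That snapshot switches off all users but one. Since $\Gamma_\infty$ has positive entries, the same users are switched off on every other snapshot. A volume argument excludes zero velocity in (b) and (c). Claim 1 then keeps the outputs in $\mathcal C_k$ for finite $\rho$, and a separate argument controls GD while the weights diverge.

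We can now compare the two approaches.

**Claim 4.** *Consider Rayleigh fading in Setting 1, with $w_k=1$, $\sigma_k=\sigma$ and $s=P/\sigma^2$. Let the widths be ordered as in Assumption 1. Let $a$ satisfy Assumption 2, and let $a(x)/x$ have different limits at $\pm\infty$, as the smoothed leaky ReLU of [1], [4] does. Let $\bar{\mathbf W}_1$ have independent $\mathcal N(0,1/K^2)$ entries. Let the only nonzero block of $\mathbf U^0$ be*

$$\mathbf U_2^0=\nu\,\Xi/\sqrt\rho-\beta\,\mathbf F^{+}\mathbf 1\mathbf 1^T\mathbf E^T,$$

*where $\Xi$ is an independent standard Gaussian matrix and $\mathbf F^+$ is the pseudoinverse.*

*Fix $\delta>0$. Take $N$ large and then $n_1$ large. Then either fix any $\nu>0$ and take $\beta$ large, or, if $K=2$, take $\beta=0$ and $\nu>0$ small. With probability at least $1-\delta$, the following hold eventually.*

- *UL with sigmoid outputs satisfies (4). Its limit serves the strongest user on a fraction of snapshots within $\delta$ of $1/K$. Its average rate is within $\delta$ of*
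$$r_{\rm UL}=\mathbb E\log(1+sX_1).$$
- *SL with the same $\Theta^0$ and $\eta$, strongest-user labels and any fixed SCReLU output converges geometrically. Its limiting average rate is within $\delta$ of*
$$r_{\rm SL}=\mathbb E\log\big(1+s\max_{k\le K}X_k\big).$$

*Here the $X_k$ are independent unit-mean exponentials. The SL statement also holds with sigmoid outputs if the labels are moved into $(0,P)$ by a small enough amount, depending on $\rho$.*

The proof is in Appendix D.

**Remark 2.** The choice $\beta=0$ with $\nu$ small is the initialization of [1]. The value $r_{\rm UL}$ is the rate of a fixed user, which requires no channel knowledge. For fixed $s$, the ratio $r_{\rm UL}/r_{\rm SL}$ tends to $0$ as $K\to\infty$. For fixed $K$, it tends to $1/(1+\frac12+\dots+\frac1K)$ as $s\to0$.

The last result does not require strong interference.

**Claim 5.** *Let $b$ be folded. For all $\mathbf H$ outside a null set, the following holds under Assumptions 1 and 2. For every $r>0$ there are $c_0,\tau_0,\mu>0$ such that, for $c\ge c_0$ and $0<\tau\le\tau_0$:*

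- *For every $\|\mathbf U^0\|\le r$, the UL iterates converge to a stationary point $\Theta^\infty$, and $f_{\rm UL}(\Theta^m)-f_{\rm UL}(\Theta^\infty)=O((1-\mu\tau)^m)$.*
- *For almost every such $\mathbf U^0$ and every $n$, $b(\mathbf Z_n(\Theta^\infty))$ is a strict local maximizer of $R_n$ on $[0,P]^K$.*

The proof is in Appendix E.

### E. Discussion of the Claims

**Other Convergence Analysis:** Mu and Klabjan [5] dispense with bounded iterates for general scalar-output networks. With steps that shrink as the weights grow, they bound the smallest squared gradient norm in $m$ iterations by $O(m^{-1/L})$. They do not identify a limit. Buskulic, Fadili and Quéau [6] treat nonconvex losses, but assume bounded iterates. Their gradient inequality also excludes nonglobal critical points from the initial sublevel set, and these are the difficulty here. Lau [7] proves divergence of the weights for certain regression networks, from open sets of initial points. Bombari, Amani and Mondelli [8] reduce the width needed for the squared loss, a direction we do not pursue.

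**Origin of the Techniques:** The linearization is the lazy training principle of Chizat, Oyallon and Bach [9]. Lemma 4 adapts the margin argument of Lyu and Li [10], extended to nonhomogeneous networks in [11]. Those works assume that the data have already been separated. Here we must prove that a separated state is reached, and determine which one.

Limiting velocities are known for convex gradient flows [12]. Lemma 2 needs no convexity, and uses a rescaled energy in the spirit of Giga and Kohn [13]. Lemma 3 carries the usual cone proof of saddle avoidance over to unbounded trajectories; see [7], [14] for finite saddles. The length estimate in Appendix E follows Kurdyka [15] and Josz [16].

**Scope:** The thresholds for $\rho,\beta,c,\eta$ depend on the training set and are not explicit. The results concern training rates and plain GD. For $K\ge3$ without a low-power start, we have not excluded stalling, and our statement about it covers bounded time intervals only.

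## V. Conclusion

Under strong interference and the initializations above, unsupervised training converges to a policy that is constant on the training set. Supervised training from the same weights reaches the strongest-user schedule. The cause is the positive coupling between samples, which lets one sample select the user for all the others. It remains open how large $\rho$ must be as a function of $N$.

## Appendix A: Proof of Claim 1

Drop the index $n$. Differentiating (1) gives

$$\partial_jR=\frac{w_jd_j}{I_j+d_jp_j}-\sum_{i\ne j}\frac{w_i\,\rho g_{ij}\,d_ip_i}{I_i(I_i+d_ip_i)}.$$

Let $\mathbf p\in\mathcal C_k$ and $X=\rho p_k$. Then $I_i\ge g_{ik}X$ for $i\ne k$. Once $\sigma_k^2/(\rho p_0)+d_k/\rho\le\theta$, we also have $I_k+d_kp_k\le C\theta X$ with $C=1+\sum_{j\ne k}g_{kj}$. Hence, for $j\ne k$,

$$X\partial_kR\ge\frac{w_kd_k}{C\theta}-\theta\sum_{i\ne k}\frac{w_id_i}{g_{ik}},\qquad
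X\partial_jR\le\frac{w_jd_j}{g_{jk}}-\frac{w_kg_{kj}d_k}{C^2\theta^2}.$$

A small $\theta$, independent of $p_0$ and $\rho$, gives the required signs for all indices. ∎

## Appendix B: Proof of Claim 2

Let $z_c(\mathbf U)$ denote the logits in the coordinates (3). In these coordinates GD reads

$$\mathbf U^{m+1}=\mathbf U^m-\tau\nabla(\Psi\circ z_c)(\mathbf U^m).$$

**Lemma 1.** *As $c\to\infty$, $z_c$ converges in $C^2$ on bounded sets to $z_\infty(\mathbf U)=\mathbf F\mathbf U_2\mathbf E$. Moreover, $Dz_\infty Dz_\infty^T$ is left multiplication by $\Gamma$.*

*Proof.* Put $a_\epsilon(x)=a(\epsilon x)/(\epsilon a'(0))$. As $\epsilon\to0$, this tends to the identity in $C^2$ on bounded sets. Write the preactivation of layer $l\ge2$ as $\epsilon_l\mathbf Y_l$, where $\epsilon_l=(c\,a'(0))^{l-L}$. Then $z_c=\mathbf Y_L$, and

$$\mathbf Y_2=a\big(\mathbf H(\bar{\mathbf W}_1+\mathbf U_1/\kappa)\big)\mathbf U_2,\qquad
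\mathbf Y_{l+1}=a_{\epsilon_l}(\mathbf Y_l)\Big(\mathbf E_{l+1}+\frac{\mathbf U_{l+1}}{c\kappa}\Big).$$

Since $\epsilon_l\to0$ for $l<L$, the convergence follows by induction. The last assertion follows from $\mathbf E^T\mathbf E=\mathbf I$. ∎

**Step 1: The logits stay bounded.** Let $\lambda=\lambda_{\min}(\Gamma)$, $\mathbf X=\mathbf Z-b^{-1}(\bar{\mathbf P})$ and $\|\mathbf X\|_*^2=\langle\mathbf X,\Gamma^{-1}\mathbf X\rangle$. Choose an ellipsoid $\mathcal E=\{\|\mathbf X\|_*\le r_1\}$ that contains the initial logits for all $\|\mathbf U^0\|\le r$ and all large $c$.

By the mean value theorem, each entry of $\nabla\Psi$ is the corresponding entry of $\mathbf X$ times two values of $b'$. So there is $\zeta>0$ such that, on $\mathcal E$,

$$\langle\mathbf X,\nabla\Psi\rangle\ge\zeta\|\mathbf X\|^2,\qquad \|\nabla\Psi\|\le C\|\mathbf X\|,\qquad \|\nabla\Psi\|^2\ge2\zeta\Psi. \tag{5}$$

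Choose $C_1$ with $(\|Dz_\infty\|+1)\|\nabla\Psi\|\le C_1\|\mathbf X\|_*$ on $\mathcal E$. Let $\mathcal B$ be the closed ball about $0$ of radius $r+2C_1r_1/(\zeta\lambda)$.

Suppose $\mathbf U^m,\mathbf U^{m+1}\in\mathcal B$. Integrating $Dz_c$ along the step gives $\mathbf Z^{m+1}=\mathbf Z^m-\tau\mathcal G_m\nabla\Psi(\mathbf Z^m)$. By Lemma 1, the operator $\mathcal G_m$ tends to $\Gamma$ uniformly as $c\to\infty$. If also $\mathbf Z^m\in\mathcal E$, then for large $c$ and small $\tau$, (5) yields

$$\|\mathbf X^{m+1}\|_*^2\le\|\mathbf X^m\|_*^2-\tau\zeta\|\mathbf X^m\|^2\le(1-\tau\zeta\lambda)\|\mathbf X^m\|_*^2 .$$

If this holds for all earlier steps, then step $m$ has length at most $\tau C_1r_1(1-\tau\zeta\lambda/2)^m$. These lengths sum to at most $2C_1r_1/(\zeta\lambda)$. By induction, $\mathbf U^m\in\mathcal B$ and $\mathbf Z^m\in\mathcal E$ for all $m$, and $\mathbf U^m$ converges.

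**Step 2: The rate.** The gradient of $\Psi$ is Lipschitz on $\mathcal E$. For large $c$ and small $\tau$ we therefore have

$$\Psi(\mathbf Z^{m+1})\le\Psi(\mathbf Z^m)-\tfrac{\tau\lambda}2\|\nabla\Psi(\mathbf Z^m)\|^2\le(1-\tau\zeta\lambda)\Psi(\mathbf Z^m).\qquad∎$$

## Appendix C: Proof of Claim 3

We need three lemmas. The first two concern the flow $\dot x=\nabla S(x)$ on a Euclidean space, where

$$S(x)=\log\sum_i A_ie^{\langle u_i,x\rangle}-\log\sum_jB_je^{\langle u_j',x\rangle},\qquad A_i,B_j>0, \tag{6}$$

and both sums are finite. Every derivative of $S$ of positive order is bounded, so the flow exists for all time.

**Lemma 2.** *On every trajectory, $\dot x(t)$ converges to some $v$, and $S(x(t))=t\|v\|^2+O(1)$.*

*Proof.* The gradient of the first logarithm in (6) is $\sum_i\omega_iu_i$, with probability weights $\omega_i\propto A_ie^{\langle u_i,x\rangle}$. That logarithm exceeds $\langle x,\sum_i\omega_iu_i\rangle$ by $\sum_i\omega_i\log(A_i/\omega_i)$, which is bounded. The same holds for the second logarithm. Hence $|S-\langle x,\nabla S\rangle|\le C$.

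For $t\ge1$, the function $V(t)=S(x(t))/t-\|x(t)\|^2/(2t^2)$ is bounded, and

$$\dot V=\frac1t\Big\|\dot x-\frac xt\Big\|^2-\frac{S-\langle x,\nabla S\rangle}{t^2}.$$

So $V-C/t$ is nondecreasing, $V$ has a limit $V_\infty$, and

$$V(t)\le V_\infty+\frac Ct,\qquad\int_1^\infty\Big\|\dot x-\frac xt\Big\|^2\frac{dt}t<\infty. \tag{7}$$

*Convergence of $x/t$.* For a vector $v$, take the affine hull of those $u_i$ that maximize $\langle u_i,v\rangle$, and likewise for the $u_j'$. Let $\mathcal A(v)$ be the first hull minus the second. Only finitely many affine spaces arise in this way. On $\mathcal A(v)$, the functional $\langle\cdot,v\rangle$ has the constant value

$$S_0(v)=\max_i\langle u_i,v\rangle-\max_j\langle u_j',v\rangle.$$

When $x/t$ is close enough to $v$, the weights of all nonmaximizing indices are exponentially small in $t$. Thus, for some $\epsilon>0$,

$$\operatorname{dist}(\nabla S(x),\mathcal A(v))=O(e^{-\epsilon t}). \tag{8}$$

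Put $\xi(s)=e^{-s}x(e^s)$. This curve is bounded, and $\xi'=\dot x-x/t$ is square integrable in $s$ by (7). Suppose $\xi(s_i)\to v$ with $s_i\to\infty$. On $[s_i,s_i+1]$ the curve $\xi$ varies by $o(1)$, and $\xi'=o(1)$ at some point. At these points both $x/t$ and $\nabla S(x)$ tend to $v$. By (8), $v\in\mathcal A(v)$.

Since $\langle\cdot,v\rangle$ is constant on $\mathcal A(v)$, the vector $v$ is the point of least norm in $\mathcal A(v)$. The limit set of $\xi$ is therefore finite. It is also connected, so $x/t$ converges to a single $v$.

*Convergence of $\dot x$.* We have $S/t\to S_0(v)=\|v\|^2$, so $V_\infty=\|v\|^2/2$. By (8), $\langle\dot x-v,v\rangle=O(e^{-\epsilon t})$. With $J(t)=\int_0^t\|\dot x-v\|^2$, this gives

$$S=t\|v\|^2+J+O(1),\qquad \|x\|^2=t^2\|v\|^2+\|x-tv\|^2+O(t).$$

Substituting into the first part of (7), we obtain $J\le\|x-tv\|^2/(2t)+O(1)$. By Cauchy–Schwarz,

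$$\|x-tv\|^2\le\big(\|x(0)\|+\sqrt{tJ}\big)^2\le3\|x(0)\|^2+\tfrac32tJ.$$

So $J\le\frac34J+O(1)$, and $J$ is bounded. Since $\ddot x$ is bounded, $\dot x\to v$. ∎

**Lemma 3.** *Each of the following occurs only for a null set of initial points:*

*(i) $\nabla^2S(x(t))$ converges to a matrix with a positive eigenvalue;*

*(ii) $\liminf_{t\to\infty}\operatorname{tr}\nabla^2S(x(t))>0$.*

*Proof.* (i) Fix a vector $v$ and a symmetric matrix $M$ whose smallest positive eigenvalue is $\mu$. Choose $\delta$ such that $\nabla^2S$ varies by at most $\mu/8$ over distance $\delta$. Let

$$\mathcal D=\{x:\ \|\nabla^2S(x)-M\|<\mu/8,\ \ \|\nabla S(x)-v\|<\mu\delta/8\}.$$

Let $\xi$ be the difference of two trajectories that stay in $\mathcal D$ for all $t\ge0$. Then $\|\dot\xi\|<\mu\delta/4$. Split $\xi=\xi_++\xi_-$ along the positive spectral subspace of $M$ and its orthogonal complement, and put $Q=\|\xi_+\|^2-\|\xi_-\|^2$.

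While $\|\xi\|\le\delta$, we have $\|\dot\xi-M\xi\|\le\mu\|\xi\|/4$. If also $Q>0$, then

$$\dot Q\ge2\mu\|\xi_+\|^2-\tfrac\mu2\|\xi\|^2\ge\tfrac\mu2\|\xi\|^2\ge\tfrac\mu2Q.$$

Suppose $Q(0)>0$ and $\|\xi(0)\|<\delta$. Then $Q$ grows exponentially until $\|\xi\|=\delta$. At that time $2\delta\|\dot\xi\|\ge\dot Q\ge\mu\delta^2/2$, a contradiction.

So any two nearby points whose trajectories stay in $\mathcal D$ satisfy $\|\xi_+\|\le\|\xi_-\|$. Such points lie locally on a Lipschitz graph of positive codimension, and form a null set.

The inequalities defining $\mathcal D$ describe an open neighborhood of $(v,M)$, and countably many of these neighborhoods cover all such pairs. By Lemma 2, a trajectory satisfying (i) stays in one of the corresponding sets $\mathcal D$ after some integer time. The flow maps are diffeomorphisms, so (i) follows.

(ii) Let $\mathcal D_j$ consist of the points of norm at most $j$ whose trajectories have $\operatorname{tr}\nabla^2S\ge1/j$ for all $t\ge j$. If $\mathcal D_j$ had positive volume, Liouville's formula would make the volume of its image grow exponentially. But this image lies in a ball of radius $O(t)$. ∎

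The third lemma concerns the actual network, with fixed channels and sigmoid outputs.

**Lemma 4.** *Suppose $\partial_kR_n>0>\partial_jR_n$ at $P\mathbf e_k$, for all $n$ and $j\ne k$. Define margins $t_{nk}=Z_{nk}$ and $t_{nj}=-Z_{nj}$ for $j\ne k$. There is an open set $\mathcal N$ of logits, determined by the $R_n$ and $P$, with two properties.*

- *It contains every $\mathbf Z$ whose margins are all large enough.*
- *If the gradient flow of $f_{\rm UL}$ from $\Theta^0$ has logits in $\mathcal N$ at some time, then GD from $\Theta^0$ satisfies (4) for all small $\eta$.*

*Proof.* Write $f=f_{\rm UL}$, and let $i$ index the entries of $\mathbf Z$. Put

$$\Delta=\Psi+\sum_nR_n(P\mathbf e_k),\qquad y=\log(1/\Delta),\qquad r=1+\|\Theta\|.$$

The sign conditions persist near $P\mathbf e_k$. So there is $M>0$ such that, whenever all $t_i>M$,

$$\Delta\asymp\sum_ie^{-t_i},\qquad-\partial\Psi/\partial t_i\asymp e^{-t_i},\qquad\|\nabla^2\Psi\|\le C\Delta. \tag{9}$$

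Let $\mathcal N=\{\min_it_i>M,\ \Delta<\epsilon\}$. Take $\epsilon$ so small that $y\ge1$ and $\min_it_i\ge\max(M+2,y/2)$ on $\mathcal N$. Since $\Delta$ decreases along the flow, the flow cannot leave $\mathcal N$.

The logits are linear in $\mathbf W_L$. Hence $-\langle\nabla_{\mathbf W_L}f,\mathbf W_L\rangle=-\sum_it_i\,\partial\Psi/\partial t_i$, and for some constant $A>0$,

$$\|\nabla f\|\ge\frac{\Delta y}{Ar}\qquad\text{when }\mathbf Z\in\mathcal N. \tag{10}$$

By Assumption 2, $\|D\mathbf Z\|$ and $\|D^2\mathbf Z\|$ are at most $Cr^q$ for some $q$. So whenever all $t_i>M$,

$$\|\nabla f\|\le C\Delta r^q,\qquad\|\nabla^2f\|\le C\Delta r^{2q}. \tag{11}$$

*The flow.* It exists for all time because $f$ is bounded. Once it is in $\mathcal N$, (10) gives

$$\dot y=\|\nabla f\|^2/\Delta\ge|\dot r|\,y/(Ar).$$

So $r/y^A$ is nonincreasing, and $r<By^A$ for some $B$. Then (10) gives $\dot y\ge e^{-y}y^{2-2A}/(AB)^2$, so $y\to\infty$. For any $y_0$, the flow therefore enters the open set

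$$\mathcal O=\{\Theta:\ \mathbf Z\in\mathcal N,\ r<By^{4A},\ y>y_0\}.$$

By convergence of Euler's method on bounded time intervals, GD enters $\mathcal O$ for all small $\eta\le1$.

*GD stays in $\mathcal O$.* On $\mathcal O$, the quantity $\Delta r^{2q}$ is as small as we wish once $y_0$ is large. By (11), a step from $\mathcal O$ then moves $\Theta$, and every logit, by at most $1$ along the whole segment. So (9) and (11) apply on the segment. There $\Delta$ and $r$ change by bounded factors, and $\|\nabla^2f\|\le1$. Marking the next iterate by $+$, we get

$$\tfrac\eta2\|\nabla f\|^2\le\Delta-\Delta^+\le\tfrac{3\eta}2\|\nabla f\|^2\le\Delta/2. \tag{12}$$

In particular $\mathbf Z^+\in\mathcal N$ and $0\le y^+-y\le1\le y$. By (10) and (12),

$$y^+-y\ge\frac{\Delta-\Delta^+}\Delta\ge\frac{\eta\|\nabla f\|\,y}{2Ar}.$$

Consequently,

$$\log\frac{r^+}r\le\frac{\eta\|\nabla f\|}r\le2A\,\frac{y^+-y}y\le4A\log\frac{y^+}y,$$

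and $\Theta^+\in\mathcal O$.

*The rate.* Let $X=1/\Delta$. For fixed $\eta$, (10)–(12) and $r<By^{4A}$ give

$$C^{-1}(\log X)^{-C}\le X^+-X\le C(\log X)^C.$$

Hence $X$ increases to infinity, and summing gives $X_m=m^{1+o(1)}$. By (9) all margins tend to infinity. So the outputs converge to $P\mathbf e_k$, and $\|\Theta^m\|\to\infty$. Finally, (11) gives $\nabla f\to0$. ∎

We now prove Claim 3.

**Step 1: The limiting flow.** Let $\varphi$ be $\mathrm{sig}$ or $\exp$, and put $p_{nk}=\varphi(Z_{nk})$. Define

$$T_{nk}=\frac{w_kd_{nk}\,p_{nk}}{\sum_{j\ne k}g_{nkj}\,p_{nj}},\qquad\Phi=\sum_{n,k}T_{nk},\qquad S=\log\Phi,$$

and consider

$$\dot{\mathbf Z}=\Gamma_\infty\nabla S(\mathbf Z). \tag{13}$$

The function $\Phi$ is built from positive constants and the $e^{Z_{nk}}$ by sums, products and quotients. So $S$ has the form (6).

The substitution $x=\Gamma_\infty^{-1/2}\mathbf Z$ turns (13) into a Euclidean gradient flow. It preserves the form (6), the inertia of the Hessian and the divergence of the vector field. Thus Lemmas 2 and 3 apply. Discard the null sets of Lemma 3 for both choices of $\varphi$. By Lemma 2, for some $\mathbf Y$,

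$$\nabla S\to\mathbf Y,\qquad\mathbf Z(t)/t\to\Gamma_\infty\mathbf Y.$$

Moreover, $\Phi$ is bounded if $\mathbf Y=0$, and tends to infinity otherwise.

We use the bounded quantities

$$\omega_{nk}=\frac{T_{nk}}\Phi,\qquad\pi_{nkj}=\frac{g_{nkj}p_{nj}}{\sum_{i\ne k}g_{nki}p_{ni}},\qquad\vartheta_{nk}=\frac{\varphi'(Z_{nk})}{\varphi(Z_{nk})}.$$

Here $\vartheta=1-p$ for the sigmoid, and $\vartheta=1$ for the exponential. The function $\ell_{nk}=\log T_{nk}$ depends only on row $n$. Its partial derivatives are $\vartheta_{nk}$ in position $k$ and $-\pi_{nkj}\vartheta_{nj}$ in position $j\ne k$. Its second derivatives are polynomials in these same $\pi$'s and $\vartheta$'s. Finally,

$$\nabla S=\sum_{n,k}\omega_{nk}\nabla\ell_{nk},\qquad
\nabla^2S=\sum_{n,k}\omega_{nk}\big(\nabla^2\ell_{nk}+\nabla\ell_{nk}\nabla\ell_{nk}^T\big)-\nabla S\,\nabla S^T. \tag{14}$$

**Step 2: If $\mathbf Y\ne0$, one snapshot dominates.** For $j\ne k$, the product $T_{nk}T_{nj}$ is bounded by a constant. Since $\Phi\to\infty$, we get $\omega_{nk}\omega_{nj}\to0$.

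Take any subsequential limit of $(\omega,\pi,\vartheta)$. In each row $n$, at most one limiting $\omega_{nk}$ is positive. If none is, then $\mathbf Y_n=0$. If $\omega_{nk}$ is, then $T_{nk}\to\infty$ along the subsequence. For the sigmoid this forces $p_{nj}\to0$ for $j\ne k$. So $\vartheta_{nj}\to1$ for both choices of $\varphi$, and in the limit

$$Y_{nk}=\omega_{nk}\vartheta_{nk}\ge0,\qquad Y_{nj}=-\omega_{nk}\pi_{nkj}\quad(j\ne k). \tag{15}$$

In either case, the limit of $\sum_k\omega_{nk}$ equals $\Omega_n:=\sum_j\max(-Y_{nj},0)$. This does not depend on the subsequence. So $\sum_k\omega_{nk}\to\Omega_n$, and $\sum_n\Omega_n=1$.

Suppose $\Omega_n>0$. At large times, one $\omega_{nk}$ is near $\Omega_n$ and the others are near $0$. By continuity, the index $k$ is eventually constant. Then (15) determines the limits of $\pi_{nkj}$ and $\vartheta_{nk}$. Every term of (14) thus either converges or has vanishing weight, so $\nabla^2S$ converges.

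For such $n$ and $k$, let $\mathbf D$ have entries $-1$ at the positions $(n,j)$ with $j\ne k$, and zeros elsewhere. Then $\langle\nabla\ell_{nk},\mathbf D\rangle\to1$. On these positions, $\nabla^2\ell_{nk}$ tends to $\pi\pi^T-\operatorname{diag}(\pi)$, which annihilates the all-ones vector. So (14) gives

$$\langle\mathbf D,\nabla^2S\,\mathbf D\rangle\to\Omega_n-\Omega_n^2.$$

By Lemma 3(i), this limit is not positive. Hence $\Omega_n=1$, and all other rows of $\mathbf Y$ vanish.

**Step 3: That snapshot selects the user everywhere.** With this $n$ and $k$, we have $Z_{n'j}/t\to(\Gamma_\infty)_{n'n}Y_{nj}$ for all $n'$ and $j$. The entries $Y_{nj}$ with $j\ne k$ are nonpositive and sum to $-1$.

All of them are negative. Otherwise there are $i,j\ne k$ with $Y_{ni}<0=Y_{nj}$. Then $p_{ni}/p_{nj}\to0$, so $\pi_{nki}\to0$, contradicting (15).

Since $Y_{nk}\ge0$ and $\Gamma_\infty$ has positive entries, $p_{n'j}/p_{n'k}\to0$ for all $n'$ and all $j\ne k$. In particular, at some finite time,

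$$p_{n'j}<\theta\,p_{n'k}\qquad\text{for all }n'\text{ and all }j\ne k, \tag{16}$$

with $\theta$ from Claim 1.

**Step 4: The sigmoid flow reaches (16) in cases (b) and (c).** Suppose $\mathbf Y=0$. Mixed derivatives of $\Phi$ between different rows vanish, and

$$\frac1\Phi\frac{\partial^2\Phi}{\partial Z_{nj}^2}=2\vartheta_{nj}^2\sum_{k\ne j}\omega_{nk}\pi_{nkj}^2+\frac{\varphi''(Z_{nj})}{\varphi'(Z_{nj})}\,\frac{\partial S}{\partial Z_{nj}}.$$

Since $|\varphi''/\varphi'|\le1$ and $\nabla S\to0$, the divergence of (13) along the trajectory is

$$2\sum_n(\Gamma_\infty)_{nn}\sum_{k}\sum_{j\ne k}\omega_{nk}\pi_{nkj}^2\vartheta_{nj}^2+o(1). \tag{17}$$

*Case (b).* For $\varphi=\exp$, (17) is at least $2\min_n(\Gamma_\infty)_{nn}/(K-1)+o(1)$. Lemma 3(ii) excludes this. So the exponential flow from $\mathbf Z^0$ has $\mathbf Y\ne0$ and reaches (16).

Both $\Phi$ and (16) are unchanged when all powers are multiplied by a constant. Also, $e^\beta\mathrm{sig}(x-\beta)\to e^x$ in $C^2$ on bounded sets as $\beta\to\infty$. By continuous dependence on the vector field, the sigmoid flow from $\mathbf Z^0-\beta\mathbf 1\mathbf 1^T$ reaches (16) for all large $\beta$.

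*Case (c).* Let $K=2$ and $\varphi=\mathrm{sig}$. The hypothesis says that $\nabla\Phi(\mathbf 0)\ne0$. So every trajectory starting near $\mathbf 0$ has $\Phi(\mathbf Z(1))>\Phi(\mathbf 0)$.

Suppose $\mathbf Y=0$. Then $\Phi$ is bounded. Since $T_{n1}T_{n2}$ is constant, every $\omega_{nk}$ is bounded away from zero. Also $\pi\equiv1$. By (17) and Lemma 3(ii), all $\vartheta_{nj}$ tend to $0$ along some sequence of times tending to infinity. Along it, all $p_{nj}\to1$. By scale invariance $\Phi\to\Phi(\mathbf 0)$, which contradicts the monotonicity of $\Phi$. So $\mathbf Y\ne0$, and (16) is reached.

**Step 5: Return to the network.** From now on $\varphi=\mathrm{sig}$. By Lemma 1, as $c\to\infty$, the logits of the gradient flow in $\mathbf U$ converge on bounded time intervals to the solution of

$$\dot{\mathbf Z}=-\Gamma\nabla\Psi=(\Gamma/\rho)\,\nabla(-\rho\Psi),\qquad\mathbf Z(0)=\mathbf F\mathbf U_2^0\mathbf E. \tag{18}$$

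By (1), $-\rho\Psi\to\Phi$ in $C^2$ on bounded sets as $\rho\to\infty$. So the solution of (18) converges, on compact intervals of existence, to that of $\dot{\mathbf Z}=\Gamma_\infty\nabla\Phi$. This last equation is a time change of (13).

Suppose first that $\mathbf Y=0$. Then $\Phi$ is bounded on the trajectory, and the time-changed solution exists for all time. The two limits above and Euler convergence show that UL stalls, with $C=1+\sup_t\Phi(\mathbf Z(t))$.

Suppose next that (16) is reached. Let $p_0$ be half of $\min_nP\,\mathrm{sig}(Z_{nk})$ at that time. For large $\rho$, the matrix $\Gamma$ has positive entries, Claim 1 applies, and (18) reaches a state with all output rows in $\mathcal C_k$.

From then on, every $Z_{nk}$ increases and every $Z_{nj}$ with $j\ne k$ decreases. This motion preserves $\mathcal C_k$. The derivatives in Claim 1 are bounded away from zero on the compact set $\mathcal C_k$. Keeping only the diagonal term of $\Gamma$, we see that every margin satisfies $\dot t_i\ge\epsilon\,\mathrm{sig}'(t_i)$ for some $\epsilon>0$. So all margins tend to infinity, and (18) enters the open set $\mathcal N$ of Lemma 4.

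For large $c$, the gradient flow of the network enters $\mathcal N$ too. Lemma 4 then gives (4) for small $\eta$, so UL collapses. With Step 3 this proves (a), and with Step 4 it proves (b) and (c). ∎

## Appendix D: Proof of Claim 4

**Step 1: Assumption 3 holds.** As $\rho\to\infty$, $\mathbf H/\sqrt\rho\to\mathbf H_\infty$. Its row $\mathbf x_n$ has entries $\sqrt{g_{nkj}}$ in the cross positions and zeros elsewhere. Almost surely, no two rows are parallel.

Let $\gamma_\pm$ be the limits of $a(x)/x$ at $\pm\infty$. Put $a_\infty(x)=Ax+B|x|$, where $A=(\gamma_++\gamma_-)/2$ and $B=(\gamma_+-\gamma_-)/2\ne0$. Since $a$ is Lipschitz, $\mathbf F/\sqrt\rho\to\mathbf F_\infty=a_\infty(\mathbf H_\infty\bar{\mathbf W}_1)$.

By the law of large numbers, $\mathbf F_\infty\mathbf F_\infty^T/n_1$ converges as $n_1\to\infty$ to the matrix with entries

$$A^2\,\mathbb E\big[\langle\mathbf u,\mathbf x_n\rangle\langle\mathbf u,\mathbf x_{n'}\rangle\big]+B^2\,\mathbb E\big|\langle\mathbf u,\mathbf x_n\rangle\langle\mathbf u,\mathbf x_{n'}\rangle\big|,$$

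where $\mathbf u$ is a column of $\bar{\mathbf W}_1$. The mixed terms vanish by symmetry. These entries are positive, because $\langle\mathbf x_n,\mathbf x_{n'}\rangle>0$.

The matrix is also positive definite. A vector $\xi$ in its kernel would give $\sum_n\xi_na_\infty(\langle\mathbf u,\mathbf x_n\rangle)=0$ for all $\mathbf u$. At a point orthogonal to $\mathbf x_n$ and to no other row, this sum is differentiable only if $\xi_n=0$. So Assumption 3 holds with probability tending to one as $n_1\to\infty$. It implies that $\mathbf F$ has rank $N$ for large $\rho$.

**Step 2: The limits.** On that event, training starts at $\nu\mathbf F_\infty\Xi\mathbf E-\beta\mathbf 1\mathbf 1^T$. Given the channels and $\bar{\mathbf W}_1$, the first term has a density, so it almost surely avoids the null set of Claim 3.

By Claim 3(b), the probability of collapse on this event tends to one as $\beta\to\infty$. For $K=2$ and $\beta=0$, the hypothesis of Claim 3(c) holds almost surely, and the same conclusion follows as $\nu\to0$. For each large $\rho$, Claim 2 applies to SL once $c$ is large and $\eta$ is small.

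It remains to evaluate the averages. As $N\to\infty$, simultaneously for all $k$,

$$\frac1N\sum_n\log(1+sd_{nk})\to r_{\rm UL},\qquad\frac1N\sum_n\log\big(1+s\max_jd_{nj}\big)\to r_{\rm SL},$$

and the fraction of snapshots on which $k$ is strongest tends to $1/K$. These limits therefore apply to the data-dependent user selected by UL. The statement on moved labels follows from continuity of the $R_n$ and Claim 2. ∎

## Appendix E: Proof of Claim 5

We use two standard theorems.

- *Parametric transversality* [17, Ch. 2, §3]. If $0$ is a regular value of a smooth map $(x,d)\mapsto F(x,d)$, then it is a regular value of $F(\cdot,d)$ for almost every $d$.
- *Center-stable manifolds* [18, Theorem III.7]. Let a $C^1$ local diffeomorphism have a fixed point at which its derivative has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a small enough neighborhood of the fixed point form a null set.

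**Step 1: For almost all channels, every critical point of $\Psi$ is nondegenerate.** It suffices to treat one snapshot. We first show that the matrix $(\partial^2R/\partial G_{kk}\partial p_j)_{k,j}$ is invertible at every $\mathbf p\in[0,P]^K$.

If $p_k=0$, its $k$th row is $(w_k/I_k)\mathbf e_k^T$. If $p_k>0$, then $\partial R/\partial G_{kk}=w_k/(G_{kk}+I_k/p_k)$ is a function of $\log(p_k/I_k)$ with positive derivative. On the support of $\mathbf p$, the Jacobian of $(\log(p_k/I_k))_k$ with respect to $(\log p_j)_j$ is $\mathbf I-\Pi$. Here $\Pi$ has zero diagonal and off-diagonal entries $G_{kj}p_j/I_k$. Its row sums are below one, so $\mathbf I-\Pi$ is invertible. The full matrix is block triangular, hence invertible.

Consider a relatively open face of the box, with free coordinates $\mathcal J$. Apply transversality, with the direct gains as parameters, to $(\partial_jR)_{j\in\mathcal J}$. Apply it also to $(\partial_jR)_{j\in\mathcal J\cup\{i\}}$ for each $i\notin\mathcal J$. In the second case the target has larger dimension than the face, so a regular value is not attained. Hence, for almost all channels, at every critical point of $R$ on any face, the Hessian on that face is invertible and $\partial_iR\ne0$ for all $i\notin\mathcal J$.

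At a critical point of $R\circ b$, the free coordinates are those with $b'\ne0$. The Hessian there is

$$\operatorname{diag}(b')\,\nabla^2R\,\operatorname{diag}(b')+\operatorname{diag}(b''\,\partial_jR).$$

It is block diagonal with respect to free and nonfree coordinates, and both blocks are invertible.

**Step 2: The iterates have bounded total length.** By Step 1 and periodicity, the set $\mathcal V$ of critical values of $\Psi$ is finite. Taylor expansion at the critical points, and compactness elsewhere, give $\|\nabla\Psi\|^2\ge\mu_0\operatorname{dist}(\Psi,\mathcal V)$ for some $\mu_0>0$.

Let $f_c=\Psi\circ z_c$. By Lemma 1, there are $M\ge1$ and $\mu>0$ such that, on any fixed ball and for all large $c$,

$$\|\nabla f_c\|\le M,\qquad\|\nabla^2f_c\|\le M,\qquad\|\nabla f_c\|^2\ge2\mu\operatorname{dist}(f_c,\mathcal V). \tag{19}$$

The constants $M$ and $\mu$ do not depend on the ball.

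Take $\tau\le1/(2M)$, and write $f_m=f_c(\mathbf U^m)$ and $\chi_m=\|\nabla f_c(\mathbf U^m)\|$. For a step inside the ball,

$$\tfrac\tau2\chi_m^2\le f_m-f_{m+1}\le\tfrac{3\tau}2\chi_m^2. \tag{20}$$

So every $u\in[f_{m+1},f_m]$ satisfies $\operatorname{dist}(u,\mathcal V)\le C_2^2\chi_m^2$, where $C_2^2=1/(2\mu)+3/2$. It follows that

$$\|\mathbf U^{m+1}-\mathbf U^m\|=\tau\chi_m\le2C_2\int_{f_{m+1}}^{f_m}\operatorname{dist}(u,\mathcal V)^{-1/2}\,du .$$

The total length is therefore at most

$$\Lambda=2C_2\int_{\min\Psi}^{\max\Psi}\operatorname{dist}(u,\mathcal V)^{-1/2}\,du<\infty.$$

Choose the ball to have radius $r+\Lambda+1$. Each step has length at most $1/2$, so by induction $\|\mathbf U^m\|\le r+\Lambda$ for all $m$.

Hence $\mathbf U^m$ converges, $\chi_m\to0$, and $f_m$ decreases to some $f_\infty\in\mathcal V$. For large $m$, $\operatorname{dist}(f_m,\mathcal V)=f_m-f_\infty$. Then (19) and (20) give $f_{m+1}-f_\infty\le(1-\mu\tau)(f_m-f_\infty)$.

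**Step 3: The limit is locally optimal on each snapshot.** At the limit, $Dz_c$ is surjective. So $\nabla\Psi=0$ and $\nabla^2f_c=Dz_c^T\,\nabla^2\Psi\,Dz_c$. If $\nabla^2\Psi$ has a negative eigenvalue, then the derivative of the GD map has an eigenvalue greater than one.

We exclude this as in [14]. Since $\tau M\le1/2$, the GD map is a bi-Lipschitz local diffeomorphism on the ball. Countably many center-stable neighborhoods cover all such fixed points. An orbit converging to one of them eventually lies in one of the corresponding null sets. Preimages of null sets within the ball are null. So for almost every $\mathbf U^0$, the Hessian $\nabla^2\Psi$ at the limit is positive semidefinite. By Step 1 it is positive definite.

Since $\Psi$ is a sum over rows, each limiting row is a strict local maximizer of $R_n\circ b$. A folded activation maps every neighborhood of a point $x$ onto a neighborhood of $b(x)$ in $[0,P]$. Hence $b(\mathbf Z_n(\Theta^\infty))$ is a strict local maximizer of $R_n$ on $[0,P]^K$. ∎
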